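# Generic Dimension of Solution Sets in Multiobjective Optimization with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto set of $d$ generic smooth criteria has dimension at most $d-1$. This classical law does not cover general Equilibrium Problems with Equilibrium Constraints (EPECs), whose feasible sets need have no smooth structure. We consider an arbitrary closed equilibrium set in finite dimensions, $d\ge2$ continuous criteria, and any generalized order or preference whose sets of improvements locally contain an open cone. For almost every linear perturbation of the criteria, we prove that the set of local solutions obeys a Gibbs-type phase rule, has topological dimension at most $d-1$, and has Hausdorff dimension at most $\frac95(d-1)$, whatever the number of variables. EPECs with linear criteria and a strongly convex lower level show that the first bound fails for Hausdorff dimension and the second fails for packing dimension. The optimal Hausdorff bound is not determined. For two criteria we show that it lies between $4/3$ and $9/5$.

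**Keywords:** Equilibrium Problems with Equilibrium Constraints, Multiobjective Optimization, Generalized Order Optimality, Generic Perturbations, Hausdorff Dimension.

## 1 Introduction

Hierarchical models in which several leaders act on a common lower-level equilibrium are known as *Equilibrium Problems with Equilibrium Constraints* (EPECs). Mordukhovich [15] proposed to treat their upper level as the multiobjective problem

$$\text{minimize } f(x,y)\in\mathbb R^d\quad\text{subject to}\quad y\in S(x).\tag{1.1}$$

Here $S$ is typically the solution map of a generalized equation $0\in q(x,y)+\partial\psi(y)$, and minimization refers to a generalized order or a preference relation. His necessary conditions contain a nonzero multiplier $z^*\in\mathbb R^d$ that matters only up to a positive factor. One therefore expects the solutions to form a family with $d-1$ parameters. The conditions do not prove this, since the normal cones in them may be very large. We ask how large the solution set is when nothing is known about $S$ except that its graph is closed.

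For generic smooth criteria on a manifold, the answer $d-1$ goes back to Smale [18] and de Melo [2]; see also [10]. Generic *linear* perturbations have been studied for smooth strongly convex multiobjective problems [7] and for scalar semialgebraic problems [3]. For convex bodies there is the related work of Ewald, Larman and Rogers [5]. Arbitrary feasible sets appear in smoothed analysis, where Moitra and O'Donnell [14] and Brunsch and Röglin [1] bound the expected number of Pareto optima of a problem with $n$ binary variables by $O(n^{2(d-1)})$. Our question also resembles the visibility problem of fractal geometry. Its expected answer was recently disproved by Orponen [16]; see [8] for the sharp upper bound of Orponen and Rutar and its extension to higher dimensions.

Let $\Omega:=\operatorname{gph}S\subset\mathbb R^N$ be closed, let $f:\Omega\to\mathbb R^d$ be continuous with $d\ge2$, and put

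$$f_A(u):=f(u)+Au,\qquad u=(x,y)\in\Omega,\quad A\in\mathbb R^{d\times N}.$$

We assume that the improvements allowed by the order locally contain an open cone. The Pareto, weak Pareto and lexicographical orders have this property. We prove the following.

1. For almost every $A$, the local solutions form a set of *topological dimension* at most $d-1$. The solutions sharing any one value of $f_A$ span an affine space of dimension at most $d-1$ (Theorems 3.1 and 3.2).
2. For almost every $A$, the local solutions form a set of *Hausdorff dimension* at most $\frac95(d-1)$ (Theorem 4.4).
3. For every $\varepsilon>0$ there is an EPEC with linear criteria and a strongly convex lower level whose Pareto set has Hausdorff dimension at least $\frac{2d}{2d-1}(d-1)-\varepsilon$ for all small $A$. There is another whose Pareto set has *packing dimension* at least $2(d-1)-\varepsilon$ for all small $A$ (Theorems 5.2 and 5.3). The number of variables depends on $\varepsilon$.

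The second statement is the deepest. Perturbing one criterion and counting solutions at a fixed resolution leads to the exponent $2(d-1)$, and the packing example shows that no covering estimate valid at all resolutions can do better. To get below this exponent we compare *different* perturbations. A solution set of large Hausdorff dimension contains large pieces on which $f_A$ is nearly constant. Under another perturbation, such a piece becomes a nearly flat disc of attainable values. These discs make the optimal value function approximately semiconcave, which in turn forces the solution set to be small.

Section 2 describes the optimality notions and recalls facts about dimension. Section 3 treats the phase rule and topological dimension, Section 4 the Hausdorff bound, and Section 5 the examples.

Throughout, $m:=d-1$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\mathbb B(u,r)$ for a ball, and $\mathcal H^s$ for Hausdorff measure. The topological, Hausdorff and packing dimensions are denoted by $\dim_T$, $\dim_H$ and $\dim_P$. The positive constants $c,C$ may change from line to line but do not depend on the scale under consideration.

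## 2 Generalized Orders, Preferences, and Dimensions

The upper bounds use only the following consequence of optimality.

**Definition 2.1 (conic optimality).** *A point $\bar u\in\Omega$ is* CONICALLY OPTIMAL *for $f_A$ if there are a nonempty open cone $\mathcal C\subset\mathbb R^d$ and a neighborhood $U$ of $\bar u$, both allowed to depend on $\bar u$ and $A$, such that*

$$f_A(u)-f_A(\bar u)\notin\mathcal C\quad\text{for all }u\in\Omega\cap U.\tag{2.1}$$

*The set of these points is denoted by $\operatorname{Sol}(A)$.*

In [15], a point $\bar u$ is locally $(f_A,\Theta)$-optimal if there is a sequence $z_k\to0$ such that $f_A(u)-f_A(\bar u)\notin\Theta-z_k$ for all $k$ and all feasible $u$ in a fixed neighborhood of $\bar u$. These differences then avoid $\operatorname{int}\Theta$. By continuity, $\bar u\in\operatorname{Sol}(A)$ whenever $\Theta$ contains the intersection of a nonempty open cone with a ball about the origin.

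The same conclusion holds for a local minimizer with respect to a preference $\prec$, provided that $\{z-f_A(\bar u)\mid z\prec f_A(\bar u)\}$ contains such a truncated cone. No transitivity is needed, so the lexicographical order of [15, Example 4.2] is included. Orders that contain no open cone are outside our scope.

Every nonempty open cone contains a cone

$$\mathcal C(e,\varrho):=\{te+v\mid t>0,\ |v|<\varrho t\}$$

with rational $e\ne0$ and $\varrho>0$. We say that $\bar u$ has *type* $(e,\varrho)$ if (2.1) holds with this cone and with the open ball of radius $\varrho$ about $\bar u$. There are countably many types, and the points of each type form a closed set. Thus $\operatorname{Sol}(A)$ is $\sigma$-compact.

We use the following facts.

**(F1)** [4, Sections 1.5 and 4.3], [9, Chapter VII]. One has $\dim_T\le\dim_H$, and a countable union of compact sets with $\dim_T\le m$ has $\dim_T\le m$. Vaĭnšteĭn's theorem states that if $F:X\to Y$ is a continuous map of compact metric spaces and

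$$\dim_T\{y\mid\dim_TF^{-1}(y)\ge j\}\le m-j\quad\text{for }j=0,\dots,m+1,$$

then $\dim_TX\le m$. The empty set has dimension $-1$.

**(F2)** [11, Chapters 5, 7 and 8]. If $\Gamma\subset\mathbb R^k\times\mathbb R^d$ has $\sigma$-finite $\mathcal H^{k+s}$ measure, where $s\ge0$, then almost all its sections over $\mathbb R^k$ have $\sigma$-finite $\mathcal H^s$ measure. A compact set with $\dim_H>s$ carries a probability measure with $\mu(\mathbb B(u,r))\le Cr^s$ (Frostman's lemma). The packing dimension is the infimum, over countable covers, of the supremum of the upper box dimensions of the pieces.

**(F3)** [12, Chapters 3–5]. Let $m<D<N$. For a finite measure or density $\phi$ on $\mathbb R^m$, put

$$\mathcal E(\phi):=\int|\widehat\phi(\xi)|^2|\xi|^{D-m}\,d\xi.$$

Let $\Pi$ be uniformly distributed on the $m\times N$ matrices with orthonormal rows. For a compactly supported finite measure $\mu$ on $\mathbb R^N$, the projected measures $\Pi\mu$ satisfy

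$$\int\mathcal E(\Pi\mu)\,d\Pi=c\iint|u-u'|^{-D}\,d\mu(u)\,d\mu(u').$$

If $\mathcal E(\Pi\mu)<\infty$, then $\Pi\mu$ has a density $\phi$ with $\|\phi\|_2^2\le C(\|\phi\|_1^2+\mathcal E(\phi))$.

## 3 Topological Dimension via a Phase Rule

The first theorem says that each additional affinely independent solution sharing a value costs one dimension in the space of values. Its proof adapts the classical argument for singular sets of convex functions; cf. [19].

**Theorem 3.1 (phase rule).** *Let $\Omega$ be closed and $f$ continuous. Denote by $Z_j(A)$ the set of $z\in\mathbb R^d$ such that $\operatorname{Sol}(A)\cap f_A^{-1}(z)$ contains $j+1$ affinely independent points. For almost every $A$, the set $Z_j(A)$ has $\sigma$-finite $\mathcal H^{d-1-j}$ measure when $0\le j\le d-1$, and is empty when $j\ge d$.*

**Proof.** Fix types $(e_i,\varrho_i)$ and affinely independent points $r_i\in\mathbb R^N$, $i=0,\dots,j$. The linear map

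$$(E,\zeta)\mapsto(\zeta-Er_0,\dots,\zeta-Er_j)$$

from $\mathbb R^{d\times N}\times\mathbb R^d$ to $(\mathbb R^d)^{j+1}$ is onto. Choose a subspace $V$ of dimension $j+1$ that it maps isomorphically onto $\mathbb Re_0\times\dots\times\mathbb Re_j$. Every unit vector $(E,\zeta)\in V$ then satisfies $\zeta-Er_i=te_i$ with $|t|\ge c$ for some $i$.

Let $\Gamma$ consist of the pairs $(A,z)$ such that, for each $i$, some solution $u_i$ of type $(e_i,\varrho_i)$ satisfies $f_A(u_i)=z$ and $|u_i-r_i|<\varepsilon$. Take distinct pairs $(A,z),(A',z')\in\Gamma$ at distance $\delta$, with points $u_i,u_i'$. Suppose that $(A'-A,z'-z)/\delta$ is within $\varepsilon$ of a unit vector of $V$. Interchanging the pairs if necessary, we find $i$ and $t\ge c$ with

$$\frac{f_A(u_i')-f_A(u_i)}\delta=\frac{z'-z-(A'-A)u_i'}\delta=te_i+O(\varepsilon).$$

For small $\varepsilon$ this vector lies in $\mathcal C(e_i,\varrho_i)$ while $|u_i'-u_i|<\varrho_i$, contradicting (2.1). Thus the differences of points of $\Gamma$ avoid a conic neighborhood of $V$. Consequently $\Gamma$ is a Lipschitz graph over a subset of $V^\perp$, which has dimension $dN+d-1-j$.

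By the Lindelöf property, countably many such sets $\Gamma$ cover $\{(A,z)\mid z\in Z_j(A)\}$. For $j\le d-1$ the conclusion follows from (F2). For $j\ge d$, each $\Gamma$ has dimension less than $dN$ and so projects onto a null set of matrices. $\square$

**Theorem 3.2 (topological dimension of solution sets).** *Let $\Omega$ be closed and $f$ continuous. Then $\dim_T\operatorname{Sol}(A)\le d-1$ for almost every $A$.*

**Proof.** Take $A$ as in Theorem 3.1 and a compact set $X\subset\operatorname{Sol}(A)$. A fiber of $f_A|_X$ with topological dimension at least $j$ contains $j+1$ affinely independent points. Hence the values with such fibers belong to $Z_j(A)$, and $\dim_TZ_j(A)\le m-j$ for $j=0,\dots,m+1$. Vaĭnšteĭn's theorem gives $\dim_TX\le m$. Since $\operatorname{Sol}(A)$ is $\sigma$-compact, (F1) completes the proof. $\square$

The bound is attained for all small $A$ when $\Omega$ is the standard simplex in $\mathbb R^d$ and $f$ is the identity.

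## 4 Hausdorff Dimension via Comparison of Perturbations

A linear change of coordinates in $\mathbb R^d=\mathbb R^m\times\mathbb R$ makes a given cone $\mathcal C(e,\varrho)$ contain $\{(s,h)\mid h<-|s|\}$, and it preserves null sets of matrices. Intersecting $\Omega$ with closed rational balls, we reduce the study of $\operatorname{Sol}(A)$ to countably many problems of the following form. The set $\Omega$ is compact, $A=(B,a)\in\mathbb R^{m\times N}\times\mathbb R^N$, and $f_A=(s_B,h_a)$ with

$$s_B(u)=s_0(u)+Bu,\qquad h_a(u)=h_0(u)+\langle a,u\rangle.$$

The solution set is

$$P(A):=\{u\in\Omega\mid h_a(u')-h_a(u)\ge-|s_B(u')-s_B(u)|\ \text{ for all }u'\in\Omega\}.\tag{4.1}$$

The mapping $P$ has closed graph.

We need three lemmas. For the first, fix $B$ and a constant $C_0\ge1$, and write $s=s_B$. Given $K\ge1$ and $0<\tau\le1$, call $u\in P(B,a)$ *$(K,\tau)$-flat* if there is $p\in\mathbb R^m$ with $|p|\le C_0\sqrt K$ such that for every $\Delta\in\mathbb R^m$ some $u'\in\Omega$ satisfies

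$$|s(u')-s(u)-\Delta|+|h_a(u')-h_a(u)-\langle p,\Delta\rangle|+|u'-u|^2\le C_0(K|\Delta|^2+\tau).\tag{4.2}$$

Flat solutions are counted by an approximate form of Minty's parametrization of monotone sets [13].

**Lemma 4.1 (counting flat solutions).** *Let $\nu(a)$ be the number of cubes in the grid of mesh $\sqrt\tau$ in $\mathbb R^{N+m}$ that contain $(u,\sqrt K s(u))$ for some $(K,\tau)$-flat $u\in P(B,a)$. Then the upper integral of $\nu$ over $\{|a|\le R\}$ is at most $C(K/\tau)^{m/2}$. The constant depends only on $N,m,R,C_0$ and bounds for $\Omega$ and $s$.*

**Proof.** Take flat points $u_i\in P(B,a_i)$ with vectors $p_i$, $i=1,2$. Put $s_i=s(u_i)$ and $\vartheta=K|s_1-s_2|^2+\tau$. Test the optimality of $u_2$ on the point $u'$ that (4.2) provides for $u_1$ and $\Delta=s_2-s_1$. This gives

$$h_{a_2}(u_2)\le h_{a_2}(u')+C\vartheta\le h_{a_2}(u_1)+\langle p_1,s_2-s_1\rangle+|a_1-a_2|^2+C\vartheta.$$

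Add the symmetric inequality. With $\xi_i=(a_i,\sqrt Ks_i)$ and $\zeta_i=(u_i,p_i/\sqrt K)$, we obtain

$$\langle\xi_1-\xi_2,\zeta_1-\zeta_2\rangle\le C_1(|\xi_1-\xi_2|^2+\tau)$$

for some $C_1\ge1$. The labels $q_i:=\zeta_i-3C_1\xi_i$ therefore satisfy

$$|q_1-q_2|^2\ge|\zeta_1-\zeta_2|^2+3C_1^2|\xi_1-\xi_2|^2-6C_1^2\tau.$$

All labels lie in $C\tau^{-N/2}(K/\tau)^{m/2}$ cubes of side $\sqrt\tau$. The triples $(a,u,\sqrt Ks(u))$ whose labels lie in one cube form a set of diameter at most $C\sqrt\tau$. They contribute at most $C$ to $\nu(a)$, and only for $a$ in a ball of volume $C\tau^{N/2}$. Summing over the cubes proves the lemma. $\square$

Every solution is $(1/\tau,\tau)$-flat, with $p=0$ and $u'=u$. The lemma thus covers $P(A)$ by $C\tau^{-m}$ cubes of side $\sqrt\tau$ on average, which is the counting exponent $2m$ mentioned in Section 1. We shall improve the value $K=1/\tau$.

The second lemma is a quantitative form of the principle that projections of sets of large dimension have few holes; cf. [12, 17].

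**Lemma 4.2 (holes in the support of a density).** *Let $m<D<2m$, and let $\phi\ge0$ be integrable on $\mathbb R^m$ with $\mathcal E(\phi)<\infty$. Given $\tau,\lambda>0$ and $M\ge M_0(m,D)$, put*

$$\ell:=M^{-3}(\lambda\tau^{2m-D})^{1/m}.$$

*Let $H$ be the set of $w\in\operatorname{supp}\phi$ such that $\lambda\le\phi(w)<2\lambda$ and $\mathbb B(w,\ell)$ is not contained in the closed $\tau$-neighborhood of $\operatorname{supp}\phi$. Then*

$$\int_H\phi\le C\,\frac{\|\phi\|_1+\mathcal E(\phi)}M.$$

**Proof.** We may assume that $\ell>\tau$. Choose $L\in[M^2\ell,2M^2\ell)$ with $L/\tau$ a power of two. Take a smooth real kernel $\zeta$ supported in the unit ball with $\widehat\zeta(\xi)=1+O(|\xi|^m)$, and put $\phi_r:=\phi*r^{-m}\zeta(\cdot/r)$. Write $\mathcal E=\mathcal E(\phi)$. Plancherel's theorem gives

$$\|\phi-\phi_L\|_2^2\le CL^{D-m}\mathcal E,\qquad r^{2|\alpha|}\|\partial^\alpha(\phi_r-\phi_{2r})\|_2^2\le Cr^{D-m}\mathcal E\quad(|\alpha|\le m).$$

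Let the points $w_i$ be $L$-separated and let $r\le L$. The Sobolev inequality on the disjoint balls of radius $r/2$ about them yields

$$\sum_i|(\phi_r-\phi_{2r})(w_i)|^2\le Cr^{D-2m}\mathcal E.$$

Since $D<2m$, summing the square roots over $r=\tau,2\tau,\dots,L/2$ gives

$$\sum_i|(\phi_\tau-\phi_L)(w_i)|^2\le C\tau^{D-2m}\mathcal E.$$

It follows that the $L$-neighborhood of $\{|\phi_\tau-\phi_L|\ge\lambda/4\}$ has measure at most

$$CL^m\tau^{D-2m}\mathcal E/\lambda^2\le C\mathcal E/(M\lambda).$$

The set $\{|\phi-\phi_L|\ge\lambda/4\}$ obeys the same bound, because $L^{D-m}\le L^m\tau^{D-2m}$. The set of $w$ with $\int_{\mathbb B(w,2L)}\phi>M\lambda L^m$ has measure at most $C\|\phi\|_1/(M\lambda)$.

Suppose that $w$ lies outside these three sets and $\phi(w)\ge\lambda$. On $\mathbb B(w,\ell)$ we then have $|\nabla\phi_L|\le CM\lambda/L$, and hence $\phi_\tau\ge\lambda/2-C\lambda/M>0$. Thus $w\notin H$. Since $\phi<2\lambda$ on $H$, the estimate follows. $\square$

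The third lemma is a nonconcentration inequality of Gressman [6]. We include a proof by his method.

**Lemma 4.3 (determinants of differences).** *If $E\subset\mathbb R^{m\times m}$ is compact and $|\det(Y-Y')|\le\eta$ for all $Y,Y'\in E$, then $|E|\le C\eta^m$, with $C$ depending only on $m$.*

**Proof.** Assume $|E|>0$ and put $k=m^2$. Let $\mathcal F$ be a space of rational functions without poles on $E$, whose dimension and degrees are bounded in terms of $m$. We claim that there are a compact set $E'\subset E$ with $|E'|\ge c|E|$ and rational vector fields $X_1,\dots,X_k$ of bounded degree such that, on $E'$,

$$|\det(X_1,\dots,X_k)|\ge c|E|,\qquad |X_iF|\le C\max_E|F|\quad(F\in\mathcal F).$$

Adjoin the coordinate functions to $\mathcal F$ and take an Auerbach basis for the norm $\max_E|\cdot|$. On a fixed fraction of $E$, the same $k$ basis elements have the largest absolute Jacobian $|J|$ among all $k$-tuples, and $J\ne0$ there. These elements map $E$ into $[-1,1]^k$, so Bézout's theorem and the area formula give $\int_E|J|\le C$. Hence $|J|\le C/|E|$ on a compact subset $E'$ of that fraction with $|E'|\ge c|E|$. By Cramer's rule, the frame dual to their differentials has the required properties.

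Apply the claim $m$ times, starting with the polynomials of degree at most $m$ and passing each time to the span of the functions $X_iF$. We obtain $Y_0\in E$ and frames $X^1,\dots,X^m$, each with absolute determinant at least $c|E|$ at $Y_0$, such that

$$|X^m_{i_m}\cdots X^1_{i_1}F(Y_0)|\le C\max_E|F|$$

for these polynomials. Take $F=\det(\cdot-Y_0)$, which vanishes to order $m$ at $Y_0$. If $\Phi$ denotes the $m$-th derivative of the determinant, then $|\Phi(X^1_{i_1},\dots,X^m_{i_m})|\le C\eta$ at $Y_0$.

Let $t_{r,i}$ and $e_{r,i}$ be the singular values and left singular vectors of the frame $X^r(Y_0)$. Taking Hilbert–Schmidt norms gives

$$\sum_{i_1,\dots,i_m}\Phi(e_{1,i_1},\dots,e_{m,i_m})^2\prod_rt_{r,i_r}^2\le C\eta^2.$$

The quadratic form $Y\mapsto\|\Phi(Y,\cdot,\dots,\cdot)\|^2$ is invariant under left and right orthogonal multiplication, so it is a multiple of the squared Frobenius norm. Hence the weights $\Phi(\cdots)^2/\|\Phi\|^2$ form a probability distribution under which each $i_r$ is uniform. By the arithmetic–geometric mean inequality, the sum is at least $c\prod_r|\det X^r(Y_0)|^{2/k}\ge c|E|^{2/m}$. $\square$

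**Theorem 4.4 (Hausdorff dimension of solution sets).** *Let $\Omega\subset\mathbb R^N$ be closed and let $f:\Omega\to\mathbb R^d$ be continuous, $d\ge2$. Then*

$$\dim_H\operatorname{Sol}(A)\le\tfrac95(d-1)\quad\text{for almost every }A\in\mathbb R^{d\times N}.$$

**Proof.** It suffices to treat the sets (4.1). Suppose that the assertion fails. By Frostman's lemma there are exponents $\frac95m<D<D'<\min\{2m,N\}$ and a compact set $\mathcal A$ of positive measure such that every $P(A)$, $A\in\mathcal A$, carries a probability measure with

$$\mu_A(\mathbb B(u,r))\le Cr^{D'}.$$

The admissible pairs $(A,\mu_A)$ form a compact set in the weak topology, so we may choose $\mu_A$ to be Borel in $A$. Let $\mathbb P$ be the finite measure $dA\,d\mu_A(u)$. Put $\kappa=D/m$ and fix $\varepsilon>0$ with

$$\tfrac52\kappa-\tfrac92-8\varepsilon>0.\tag{4.3}$$

**Step 1: solutions lie in nearly solid plates.** At level $j$ put $\tau=\tau_j=4^{-j}$. A *plate* is a nonempty set

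$$\{u\in P(A)\mid s_B(u)\in I,\ u\in Q\},$$

where $I$ and $Q$ are dyadic cubes of sides $\tau$ and $\sqrt\tau$. By Lemma 4.1 with $K=1/\tau$, the number of plates has integral at most $C\tau^{-m}$ over $\mathcal A$.

The energies $\iint|u-u'|^{-D}$ of the restrictions of $\mu_A$ to the plates of one level sum to at most the energy of $\mu_A$, which is uniformly bounded. By (F3), we can fix a single $\Pi$ such that the densities $\phi$ of the projections of these restrictions satisfy

$$\int_{\mathcal A}\sum_{\text{plates of level }j}\mathcal E(\phi)\,dA\le Cj^2\quad\text{for all }j\ge1.\tag{4.4}$$

Let $\lambda_j(A,u)$ be the value at $\Pi u$ of the density belonging to the plate of $u$, rounded down to a power of two. Each projected plate has volume at most $C\tau^{m/2}$, and hence

$$\mathbb P\{\lambda_j<\tau^{m/2+\varepsilon}\}\le C\tau^\varepsilon.$$

By (4.4) and the $L^2$ bound in (F3), we also have $\mathbb P\{\lambda_j>\tau^{-\varepsilon}\}\le Cj^2\tau^\varepsilon$. Apply Lemma 4.2 with $M=\tau^{-\varepsilon}$ to each plate and each of the $O(j)$ remaining values of $\lambda_j$. The exceptional pairs have total measure at most $Cj^3\tau^\varepsilon$.

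The Borel–Cantelli lemma now provides $j_0$ and a compact set $G\subset\operatorname{gph}P\cap(\mathcal A\times\Omega)$ with $\mathbb P(G)>0$ that avoids all these exceptions for $j\ge j_0$. For $(A,u)\in G$ and $j\ge j_0$, put

$$\ell_j:=\tau^{3\varepsilon}(\lambda_j\tau^{2m-D})^{1/m}\ge c\tau^\chi,\qquad\chi:=\tfrac52-\kappa+4\varepsilon>\tfrac12.\tag{4.5}$$

For every $v\in\mathbb R^m$ with $|v|\le\ell_j$, there is $u'$ in the closure of the plate of $u$ such that

$$|\Pi(u'-u)-v|\le\tau,\qquad|f_A(u')-f_A(u)|\le C\tau,\qquad|u'-u|\le C\sqrt\tau.\tag{4.6}$$

In the middle inequality, the bound for $h_a$ follows from (4.1), since both points belong to $P(A)$.

**Step 2: a plate seen under another perturbation.** Decompose $A$ orthogonally into

$$A^\perp:=A-A\Pi^{\mathsf T}\Pi=(B^\perp,a^\perp),\qquad Y:=B\Pi^{\mathsf T}\in\mathbb R^{m\times m},\qquad b:=\Pi a\in\mathbb R^m.$$

For fixed $A^\perp$ write $w=\Pi u$, $t=s_{B^\perp}(u)$ and $g=h_{a^\perp}(u)$, so that

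$$s_B=t+Yw,\qquad h_a=g+\langle b,w\rangle.$$

A *cell* of level $j$ is specified by a dyadic cube of side $\tau$ containing $(t,w)$ and a dyadic cube of side $\sqrt\tau$ containing $u$. Call it *occupied* if it meets $P(A)$ for some $A\in\mathcal A$ with the given $A^\perp$.

Every point of such a set $P(A)$ satisfies (4.1) with the $\mathbb R^{2m}$-valued map $C(t,w)$ in place of $s_B$, and with any vector $a^\perp+\Pi^{\mathsf T}b'$, $|b'|\le1$, in place of $a$. Lemma 4.1, with $2m$ in place of $m$ and $K=1/\tau$, therefore gives

$$\int\#\{\text{occupied cells}\}\,dA^\perp\le C\tau^{-2m}.\tag{4.7}$$

Call $(A,u),(\tilde A,\tilde u)\in G$ *neighbors* if $A^\perp=\tilde A^\perp$ and $u,\tilde u$ lie in one cell of level $j$. The optimality of both points then gives $|g(u)-g(\tilde u)|\le C\tau$, and hence $|f_A(u)-f_A(\tilde u)|\le C\tau$. Apply (4.6) to $(\tilde A,\tilde u)$ at any level $i$ with $j_0\le i\le j$. For every $|v|\le\ell_i(\tilde A,\tilde u)$ we obtain $u'\in\Omega$ with

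$$\begin{aligned}s_B(u')-s_B(u)&=(Y-\tilde Y)v+O(\tau_i),\\ h_a(u')-h_a(u)&=\langle b-\tilde b,v\rangle+O(\tau_i),\qquad|u'-u|^2=O(\tau_i).\end{aligned}\tag{4.8}$$

**Step 3: most solutions have a transversal neighbor.** Put $\eta=\tau^{2-\kappa+4\varepsilon}$. Let $G_j$ consist of the pairs in $G$ having a neighbor with $|\det(Y-\tilde Y)|\ge\eta$. This set is $\sigma$-compact.

To estimate its complement, fix $A^\perp$, an occupied cell, and a value $\lambda$ of $\lambda_j$, with corresponding radius $\ell$ from (4.5). Consider the pairs in $G\setminus G_j$ with these data. Any two of them are neighbors, and we have three bounds.

- By Lemma 4.3, their matrices $Y$ lie in a compact set of measure at most $C\eta^m$.
- If two of them have the same $Y$, then (4.8) with $i=j$ and (4.1) give $\langle b-\tilde b,v\rangle\ge-C\tau$ for all $|v|\le\ell$. Thus, for each $Y$, the vectors $b$ lie in a ball of radius $C\tau/\ell$.
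- For each $A$ the cell meets boundedly many plates, and the relevant densities are less than $2\lambda$. The points under consideration therefore have $\mu_A$-measure at most $C\lambda\tau^m$.

Multiply these bounds, use (4.7), and sum over the $O(j)$ values of $\lambda$. Since $\lambda/\ell^m=\tau^{D-2m-3m\varepsilon}$, we obtain

$$\mathbb P(G\setminus G_j)\le C\sum_\lambda\tau^{-2m}\,\eta^m\,(\tau/\ell)^m\,\lambda\tau^m\le Cj\tau^{m\varepsilon}.\tag{4.9}$$

**Step 4: a transversal neighbor makes a solution flat.** Let $(A,u)\in G_j$, and put $Z=Y-\tilde Y$ for a neighbor as in Step 3. Since $Z$ is bounded, $\|Z^{-1}\|\le C/\eta$. Set

$$K:=\eta^{-2}\tau^{1-2\chi},\qquad p:=(Z^{-1})^{\mathsf T}(b-\tilde b).$$

Then $K\ge1$ and $|p|\le C\sqrt K$. Given $\Delta\in\mathbb R^m$, put $\vartheta=K|\Delta|^2+\tau$ and $v=Z^{-1}\Delta$. We have

$$\langle b-\tilde b,v\rangle=\langle p,\Delta\rangle,\qquad|v|\le C\vartheta^{1/2}\tau^{\chi-1/2}\le C\vartheta^\chi.$$

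Suppose that $\vartheta$ is below a small constant depending on $j_0$. By (4.5), there is a level $i\in[j_0,j]$ with $\tau_i\le C\vartheta$ and $|v|\le\ell_i(\tilde A,\tilde u)$. Then (4.8) gives (4.2). For the remaining values of $\vartheta$ we take $u'=u$, since

$$|\Delta|+|\langle p,\Delta\rangle|\le C\sqrt\vartheta\le C\vartheta.$$

Thus $u$ is $(K,\tau)$-flat, with $C_0$ independent of $j$.

A cube of side $\sqrt\tau$ has $\mu_A$-measure at most $C\tau^{D/2}$. Lemma 4.1 now yields

$$\mathbb P(G_j)\le C\tau^{D/2}(K/\tau)^{m/2}=C\tau^{m(5\kappa/2-9/2-8\varepsilon)}.$$

Letting $j\to\infty$ and using (4.3) and (4.9), we get $\mathbb P(G)=0$, a contradiction. $\square$

## 5 Lower Bounds for EPECs with Strongly Convex Lower Levels

The examples of this section have linear criteria, the ordinary Pareto order, and a unique lower-level equilibrium depending Lipschitz continuously on the parameter.

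Write $x=(w,t)\in\mathbb R^k\times\mathbb R^m=\mathbb R^n$. Given $g:\mathbb R^n\to\mathbb R$ and $(B,a)\in\mathbb R^{m\times k}\times\mathbb R^k$, let $X(B,a)$ be the set of points that minimize $g(x)+\langle a,w\rangle$ on their own plane $\{t+Bw=\text{const}\}$.

**Lemma 5.1 (realization by an EPEC).** *Let $g$ be Lipschitz continuous. There is a finite strongly convex function $\psi$ on $\mathbb R^{n+1}$ such that*

$$0\in-(x,0)+\partial\psi(y)\tag{5.1}$$

*has the unique solution $y=(x,g(x))$. There is also a linear $f$ with the following property. To every small $A$ corresponds $(B,a)$, tending to zero with $A$, such that each $x\in X(B,a)$ gives a global Pareto minimizer of $f_A$ subject to* (5.1).

**Proof.** Let $L$ be a Lipschitz constant of $g$, and take $\gamma>0$ with $\gamma(1+L^2)<1/2$. For $y=(y',y_{n+1})$ define

$$\psi(y):=\sup_x\big\{\langle x,y'\rangle-\tfrac12|x|^2+\gamma|y-(x,g(x))|^2\big\}.$$

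The first two terms equal $\frac12|y'|^2-\frac12|y'-x|^2$, so the supremum is finite. It is strongly convex because every function in braces has Hessian $2\gamma I$. At $y=(x,g(x))$ the supremum is attained at the index $x$, and the corresponding gradient is $(x,0)$. This proves the first assertion.

Choose an isomorphism $\Lambda$ with $\Lambda^{-1}(\mathbb R^d_-\setminus\{0\})\subset\{(s,h)\mid h<-L|s|\}$, and put $f(x,y)=\Lambda(t,y_{n+1})$. On the feasible set, a small perturbation has the form

$$f_A=\Lambda'(s,h),\qquad s=t+Bw,\qquad h=g(x)+\langle a,w\rangle,$$

where $\Lambda'$ satisfies the same inclusion. Let $x\in X(B,a)$. Moving any $x'$ to the plane of $x$ by changing only $t$ shows that $h(x')-h(x)\ge-L|s(x')-s(x)|$. Hence $x'$ does not dominate $x$. $\square$

In the first construction, the location of a solution reveals the rows of the perturbation one at a time. Once all rows are known approximately, many thin plates nearly parallel to the kernel can be optimal together.

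**Theorem 5.2 (Hausdorff dimension above $d-1$).** *For every $d\ge2$ and $\varepsilon>0$ there is an EPEC as in Lemma 5.1 whose Pareto set has Hausdorff dimension at least $\frac{2d(d-1)}{2d-1}-\varepsilon$ for all sufficiently small linear perturbations.*

**Proof.** We work in $\mathbb R^k\times\mathbb R^d$ with the maps $\pi_A(w,v)=v+Aw$, where now $A\in\mathcal A:=[-1,1]^{d\times k}$. Let $\mathbf 1=(1,\dots,1)$, and let $\theta(v)$ be the distance from $v$ to the ray $\mathbb R_-\mathbf 1$ in the maximum norm. Then $\theta(v)\ge v_i$ and $\theta(v)\ge|v_i-v_j|/2$. Let $1/\beta$ be a large integer. The constants $c,C,c_i$ depend on $k$ and $d$ but not on $\beta$.

*Detecting one row.* Color $W:=\beta\mathbb Z^k\cap[-1,1]^k$ by the residues of $w/\beta$ modulo $2k$. In the hyperplane $\{v_i=0\}$, assign to the colors fixed unit cubes at mutual distance at least one. Place a grid of $\beta^{-2m}$ points with mesh $\beta^2$ in each cube. With $e_i$ the $i$-th unit vector, define

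$$Z_i:=\{(w,t+\tfrac12|w|^2e_i)\mid w\in W,\ t\text{ in the grid of the color of }w\}.$$

For each $A$, fix a point $w\in W$ nearest to $-A_i$, where $A_i$ is the $i$-th row. Call the points of $Z_i$ with this first component *selected* by $A$. If $z$ is selected and $z'\in Z_i\setminus\{z\}$ has first component $w+\delta$, then

$$\theta(\pi_A(z'-z))\ge c(\beta^2+|\delta|^2).\tag{5.2}$$

Indeed, if $|\delta|\ge2k\beta$, the $i$-th coordinate of $\pi_A(z'-z)$ is $\frac12|\delta|^2+\langle w+A_i,\delta\rangle\ge\frac14|\delta|^2$. If $0<|\delta|<2k\beta$, the colors differ and $\pi_A(z'-z)=t'-t+O(\beta)$, so $\theta\ge c$. If $\delta=0$, then $\theta\ge\beta^2/2$.

*Detecting all rows.* For a word $\alpha=(z^1,\dots,z^d)\in Z_1\times\dots\times Z_d$, put

$$z_\alpha:=\sum_{i=1}^d(c_1\beta^2)^{i-1}z^i,$$

and let $A_\alpha$ have rows $-w^1,\dots,-w^d$. A word is selected if all its letters are. Each $A$ selects $M:=\beta^{-2md}$ words, and these satisfy $(A-A_\alpha)/\beta\in\mathcal A$. For small $c_1$, a selected word $\alpha$ and any $\alpha'\ne\alpha$ satisfy

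$$\theta(\pi_A(z_{\alpha'}-z_\alpha))\ge c\beta^{2d-1}(\beta+|A_{\alpha'}-A_\alpha|).\tag{5.3}$$

To see this, apply (5.2) to the first letter at which the words differ. If it is not the last letter, the later terms consume at most half the margin, which leaves at least $c\beta^{2d-2}$. If it is the last, the margin is $c\beta^{2d-2}(\beta^2+|A_{\alpha'}-A_\alpha|^2)$.

*Inserting plates.* Put $R=c_2\beta^{2d-1}$, $q=\lceil M^{1/k}\rceil$ and $\rho=c_3R/q$. The positions of the letters of a word within their grids form one of $M$ possible tuples. Encode these tuples injectively by vectors $\nu\in\{0,\dots,q-1\}^k$. Choose $\omega_\alpha\in[0,R)^k$ so that its sum with the first component of $z_\alpha$ lies in $R(\nu/q+\mathbb Z^k)$. Define

$$T_\alpha(w,v):=z_\alpha+\big(\omega_\alpha+\rho w,\ \beta\rho v-A_\alpha(\omega_\alpha+\rho w)\big).$$

For small $\beta$ these maps are contractions of a fixed ball $Q$ into itself, and

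$$\pi_A\circ T_\alpha=\pi_Az_\alpha+(A-A_\alpha)\omega_\alpha+\beta\rho\,\pi_{(A-A_\alpha)/\beta}.\tag{5.4}$$

Thus $\pi_AT_\alpha Q$ lies within $CR(\beta+|A-A_\alpha|)$ of $\pi_Az_\alpha$. For small $c_2$, (5.3) gives

$$\theta(\pi_A(u'-u))\ge c\beta^{2d}\quad\text{if }u\in T_\alpha Q,\ u'\in T_{\alpha'}Q,\ \alpha\text{ is selected and }\alpha'\ne\alpha.\tag{5.5}$$

The words selected by one $A$ have distinct codes $\nu$. For small $c_3$, the projections of their sets $T_\alpha Q$ to $\mathbb R^k$ are therefore $R/(2q)$-separated.

*Iterating.* Let $\mathcal K$ be the attractor of all the maps $T_\alpha$. Let $E_A\subset\mathcal K$ consist of the points with an address $\alpha_1\alpha_2\dots$ in which $\alpha_j$ is selected by $A^{(j-1)}$, where

$$A^{(0)}=A,\qquad A^{(j)}=(A^{(j-1)}-A_{\alpha_j})/\beta.$$

The projection of $E_A$ to $\mathbb R^k$ is a Cantor set with $M$ uniformly separated branches and contraction ratio $\rho$ at each step. Its Hausdorff dimension is

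$$\frac{\log M}{\log(1/\rho)}\longrightarrow\frac{2md}{2d-1+2md/k}\quad\text{as }\beta\to0.$$

Fix $k$ and then $\beta$ so that this dimension exceeds the required bound.

For $u\in E_A$ and $u'\in\mathcal K\setminus\{u\}$, apply (5.4) along the common part of their addresses and (5.5) at the first difference. This gives $\theta(\pi_A(u'-u))\ge c\beta^{2d}|\pi_A(u'-u)|$. Use the coordinates $v=(t,0)+h\mathbf 1$, in which $\pi_A$ has the form $(s_B,h_a)=(t+Bw,h+\langle a,w\rangle)$. Since $\theta((s,0)+h\mathbf 1)\le|s|$ for $h\le0$, there is $L$ independent of $A$ with

$$h_a(u')-h_a(u)\ge-L|s_B(u')-s_B(u)|.\tag{5.6}$$

Finally, put

$$g(x):=\min\{h'+(2L+1)|x-x'|\mid(x',h')\in\mathcal K\}.$$

Let $|a|,\|B\|\le1$ and $(\bar x,\bar h)\in E_A$. For $x$ on the plane of $\bar x$, (5.6) gives

$$g(x)+\langle a,w\rangle\ge\bar h+\langle a,\bar w\rangle\ge g(\bar x)+\langle a,\bar w\rangle.$$

Thus $\bar x\in X(B,a)$, and Lemma 5.1 completes the proof. $\square$

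The last result shows that Theorem 4.4 is false for packing dimension.

**Theorem 5.3 (packing dimension close to $2(d-1)$).** *For every $d\ge2$ and $\varepsilon>0$ there is an EPEC as in Lemma 5.1 whose Pareto set has packing dimension at least $2(d-1)-\varepsilon$ for all sufficiently small linear perturbations.*

**Proof.** Let $g_0(w,t)=\sqrt{1+|w|^2}$ and

$$g_j:=g_{j-1}+2^{-j}\min\{0,\ \operatorname{dist}^2(\cdot,Z_j)/\tau_j-\tau_j\},\qquad g:=\lim_jg_j.$$

The finite sets $Z_j$ and the numbers $\tau_j$, with $\tau_1\le1/10$ and $\tau_{j+1}\le\tau_j/4$, are chosen below. The function $g$ is Lipschitz and each $g_j$ is semiconcave.

Consider $\|B\|\le1$, $|s|\le1$ and $|a|\le1/4$. On the plane $t+Bw=s$, the functions $g_j+\langle a,w\rangle$ and $g+\langle a,w\rangle$ attain their minima, and only where $|w|\le2$. By semiconcavity, $g_{j-1}+\langle a,w\rangle$ exceeds its minimum on this plane by at most $C_j|w-w_0|^2$, where $w_0$ is a minimizer.

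For small $\tau=\tau_j$, define $r$ and $\delta=\delta_j$ by

$$C_jr^2=2^{-j-2}\tau,\qquad\delta^n=r^k\tau^m/\log^2(1/\tau).$$

Choose one point uniformly and independently in each cube of a $\delta$-grid covering a large fixed box. A set $\{|w-w_0|\le r/2,\ |t+Bw-s|\le\tau/4\}$ is missed with probability at most $\exp(-c\log^2(1/\tau))$. Take a union bound over a $\tau^2$-net of the parameters $(w_0,B,s)$ with $|w_0|\le2$. This gives a set $Z_j$, with one point per cube, that meets every set

$$\{|w-w_0|\le r,\ |t+Bw-s|\le\tau/2\}.$$

Passing from $g_{j-1}$ to $g_j$ consequently lowers the minimum on each plane by at least $2^{-j-1}\tau_j$. The later terms have smaller total size. Hence all minimizers for $g$ on these planes lie within $\tau_j$ of $Z_j$, for every $j$.

In any countable cover of this set of minimizers by subsets, some piece has an image of positive outer measure under $t+Bw$. Each point of $Z_j$ accounts for at most $C\tau_j^m$ of that measure. If $\tau_j$ decreases fast enough, then $\tau_j\le\delta_j$, so the piece meets at least $c\tau_j^{-m}$ cubes of side $\delta_j$. Moreover, $\log\delta_j/\log\tau_j\to(m+k/2)/n$. By (F2),

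$$\dim_PX(B,a)\ge\frac{2m(m+k)}{2m+k}.$$

Taking $k$ large and applying Lemma 5.1 proves the theorem. $\square$

Thus the count of $d-1$ parameters suggested by the multiplier rules of [15] is generically correct in the topological sense, for closed equilibrium sets, continuous criteria and orders containing an open cone. It can fail in the metric sense even for strongly convex lower levels. The least almost-everywhere Hausdorff bound valid for all numbers of variables lies between $\frac{2d}{2d-1}(d-1)$ and $\frac95(d-1)$. We do not know its exact value, or whether its excess over $d-1$ stays bounded as $d$ grows.

## References

[1] T. Brunsch and H. Röglin (2015). Improved smoothed analysis of multiobjective optimization. *J. ACM*, 62, Article 4.

[2] W. de Melo (1976). On the structure of the Pareto set of generic mappings. *Bol. Soc. Brasil. Mat.*, 7, 121–126.

[3] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26, 513–534.

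[4] R. Engelking (1978). *Dimension Theory*. North-Holland, Amsterdam.

[5] G. Ewald, D.G. Larman and C.A. Rogers (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17, 1–20.

[6] P.T. Gressman (2022). Geometric averaging operators and nonconcentration inequalities. *Anal. PDE*, 15, 85–122.

[7] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto (2020). Topology of Pareto sets of strongly convex problems. *SIAM J. Optim.*, 30, 2659–2686.

[8] Y. He, C. Jian and Y. Liang (2026). Visibility problem in higher dimensions. Preprint, arXiv:2609.35388.

[9] W. Hurewicz and H. Wallman (1941). *Dimension Theory*. Princeton University Press, Princeton, NJ.

[10] A. Lovison and F. Pecci (2014). Hierarchical stratification of Pareto sets. Preprint, arXiv:1407.1755.

[11] P. Mattila (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, Cambridge, UK.

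[12] P. Mattila (2015). *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, Cambridge, UK.

[13] G.J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 341–346.

[14] A. Moitra and R. O'Donnell (2012). Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.*, 41, 1266–1284.

[15] B.S. Mordukhovich (2004). Equilibrium problems with equilibrium constraints via multiobjective optimization. *Optim. Methods Softw.*, 19, 479–492.

[16] T. Orponen (2026). Planar sets with large visible parts. Preprint, arXiv:2606.29839.

[17] Y. Peres and W. Schlag (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 102, 193–251.

[18] S. Smale (1973). Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: M.M. Peixoto (Ed.), *Dynamical Systems*, pp. 531–544. Academic Press, New York.

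[19] L. Zajíček (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.*, 29, 340–348.
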